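# Functional Equivalence in Deep Rotary Transformers over a Finite Vocabulary

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran et al. (2026) proved that two generic attention layers with rotary positional encoding (RoPE) that agree on all real input sequences differ by an element of an explicit group. A language model, however, has many layers and receives only words over a finite vocabulary. We prove that the same group governs this setting. Consider a pre-norm rotary Transformer of any depth, causal or bidirectional, with analytic feed-forward blocks, width $d$, and at least $2d+3$ vocabulary items. For generic weights, its output probabilities on words determine the embedding, every attention head, every feed-forward function and the readout. The only ambiguities are the rotary group of each layer, one orthogonal matrix and a shift of the logits. Agreement in the limit of long words already suffices. For a single layer we classify functional equivalence with no assumption on the weights, under a sharp condition on the vocabulary.

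## 1. Introduction

Identifiability proofs for neural networks usually differentiate the input or send it to infinity. A language model permits neither operation: its inputs form a discrete set, and the vectors representing them are themselves unknown weights.

**Functional Equivalence.** The question of which weights realize a given function goes back to work on feed-forward networks (Sussmann, 1992; Fefferman & Markel, 1993). For one generic multihead attention layer it was answered by Tran et al. (2025). Kim & Kim (2026) identify the heads of a layer without positional encoding after merging those with equal scores.

**Rotary Positional Encoding.** RoPE (Su et al., 2024) rotates queries and keys by angles proportional to their positions. Tran et al. (2026) determined the resulting symmetry group of one layer; see also Wang & Wang (2026). Their theorem, recalled below as Theorem 2.1, assumes equality on all real sequences of all lengths.

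**Deep Models.** Henry et al. (2025) treated deep attention without softmax, and Konda (2026a) treated single-head softmax stacks. The strongest theorem we know is that of Konda (2026b). It identifies causal LLaMA-style decoders with SwiGLU blocks from their exact outputs on *soft tokens*, that is, arbitrary real combinations of embeddings. That paper gives numerical evidence for ordinary tokens and states that its theorems do not cover them.

**Token Inputs.** Token queries reveal the readout up to a change of basis (Carlini et al., 2024). Chen et al. (2026) recover small causal decoders numerically from such queries. They prove that replacing one token after a long constant prefix produces, to first order, a sum of contributions from the heads of all layers. This is the closest precursor of our method. Their recovery is validated by experiment, and they note that a discrete domain might admit further equivalences.

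**Contribution.** We show that generically it admits none.

1. Section 2 fixes the model and recalls the known one-layer theorem.
2. Section 3 computes the response to one token in a long word with arbitrary letter frequencies, with or without a causal mask. These frequencies supply the continuous variables that the input lacks.
3. Section 4 contains the main results. Theorem 4.1 strengthens Theorem 2.1 to finite vocabularies, asymptotic agreement and arbitrary weights. Theorem 4.2 treats any depth, with arbitrary analytic maps between attention layers. Theorem 4.3 applies it to generic language models.

All proofs are in the Appendix.

## 2. Parameter Space of Rotary Transformers

States are row vectors, and Jacobians, written $\partial f$, act on the right. "Analytic" means real analytic.

**Multihead Attention with RoPE.** Fix an even head dimension $d_h\le d$ and frequencies $\varphi_1>\dots>\varphi_{d_h/2}>0$ such that
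$$\pi\notin\operatorname{span}_{\mathbb Q}\{\varphi_1,\dots,\varphi_{d_h/2}\}.\tag{F}$$
The usual frequencies are rational powers of an integer, so they satisfy (F) because $\pi$ is transcendental. Let $R_t$ be block diagonal, with $j$-th block the planar rotation by $t\varphi_j$. For $\theta=(W_i^Q,W_i^K,W_i^V,W_i^O)_{i=1}^h\in(\mathbb R^{d\times d_h})^{4h}$, put
$$A_i(t)=W_i^QR_t(W_i^K)^\top,\qquad B_i=W_i^V(W_i^O)^\top,$$
$$\operatorname{MHA}(\mathbf z;\theta)_m=\sum_{i=1}^h\frac{\sum_{n\in\mathcal I_m}\exp\big(z_mA_i(m-n)z_n^\top\big)\,z_nB_i}{\sum_{n\in\mathcal I_m}\exp\big(z_mA_i(m-n)z_n^\top\big)}.$$
Here $\mathbf z=(z_1,\dots,z_L)$, and either $\mathcal I_m=[L]$ (bidirectional) or $\mathcal I_m=[m]$ (causal). Models being compared share the mask and the frequencies.

**Symmetry Group.** Write $\mathrm i=\sqrt{-1}$. Let $q_{ij}\in\mathbb C^d$ be column $2j-1$ of $W_i^Q$ minus $\mathrm i$ times column $2j$. Define $k_{ij}$ from $W_i^K$ in the same way, with a plus sign. For real $t$,
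$$zA_i(t)z'^\top=\sum_j\operatorname{Re}\big[(zq_{ij})(z'k_{ij})e^{\mathrm i\varphi_jt}\big].\tag{1}$$
The group $G_{\rm RoPE}(d_h,h)$ is generated by permutations of the heads and the maps
$$(q_{ij},k_{ij})\mapsto(uq_{ij},u^{-1}k_{ij}),\qquad (W_i^V,W_i^O)\mapsto(W_i^VV^\top,W_i^OV^{-1}),$$
with $u\in\mathbb C^\times$ and $V\in\mathrm{GL}(d_h)$. It preserves $\operatorname{MHA}$.

**Theorem 2.1** (Tran et al., 2026, Theorem 4.2). *Suppose all matrices in $\theta$ and $\bar\theta$ have rank $d_h$. Suppose that in each of them the families $(A_i(n))_{n\in\mathbb Z}$, with $A_i(0)$ symmetrized, are pairwise distinct and have no zero member. If the bidirectional layers agree on all real sequences of all lengths, then $h=\bar h$ and $\bar\theta\in G_{\rm RoPE}(d_h,h)\,\theta$.*

**Transformers on Words.** Let $\mathcal V$ be a finite vocabulary. A *Transformer* $T$ of width $d$ and depth $D$ consists of embeddings $e_a\in\mathbb R^d$ for $a\in\mathcal V$ and, for each $\ell\in[D]$, an attention parameter $\theta_\ell$ and analytic maps $N_\ell,\Phi_\ell:\mathbb R^d\to\mathbb R^d$. The last map $\Phi_D$ may take values in any Euclidean space. On a word $w\in\mathcal V^L$,
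$$x_m^1=e_{w_m},\qquad z^\ell_m=N_\ell(x^\ell_m),\qquad x_m^{\ell+1}=\Phi_\ell\big(x_m^\ell+\operatorname{MHA}(\mathbf z^\ell;\theta_\ell)_m\big),\qquad F_T(w)=x_L^{D+1}.$$
Layer $\ell$ has a set $\mathcal H_\ell$ of $h_\ell\ge1$ heads, and $\mathcal H=\bigsqcup_\ell\mathcal H_\ell$. Each $\mathcal H_\ell$ is partitioned into *groups* whose heads share $W^K$ and $W^V$. Singleton groups give ordinary attention, and larger ones give grouped-query attention.

**Asymptotic Agreement.** For functions on words, we write $F\simeq\bar F$ if
$$\liminf_{L\to\infty}\ \max_{w\in\mathcal V^L}|F(w)-\bar F(w)|=0.$$
This holds in particular if $F=\bar F$. If it fails, the two functions differ by a fixed positive amount on some word of every large length.

## 3. How Long Words Expose the Attention Heads

Viewing attention as a map on distributions is standard (Sander et al., 2022), and Bruno et al. (2026) use the equidistribution of rotary phases in a long-context limit. We combine both ideas.

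### 3.1 Limit States

Write $\mathcal Mf=\lim_{S\to\infty}\frac1{2S}\int_{-S}^Sf(t)\,dt$, and set $\kappa_i(z,z')=\mathcal M\exp(zA_i(\cdot)z'^\top)$. This is positive. Averaging the exponential series term by term shows that it is analytic in $z$, $z'$ and the weights.

Let $\Delta$ be the simplex of probability vectors on $\mathcal V$, and let $p\in\Delta$. Starting from $x_1(a)=e_a$, define $z_\ell(a)=N_\ell(x_\ell(a))$ and, for $i\in\mathcal H_\ell$,
$$Z_i(z)=\sum_cp_c\,\kappa_i(z,z_\ell(c)),\qquad o_i(z)=\frac1{Z_i(z)}\sum_cp_c\,\kappa_i(z,z_\ell(c))\,z_\ell(c)B_i,$$
$$Y_\ell(x)=x+\sum_{i\in\mathcal H_\ell}o_i(N_\ell(x)),\qquad y_\ell(a)=Y_\ell(x_\ell(a)),\qquad x_{\ell+1}(a)=\Phi_\ell(y_\ell(a)).$$
These will be the states of a token $a$ late in a long periodic word with letter frequencies $p$. With $p$ held fixed, let
$$J_\ell(b)=\partial\big(\Phi_D\circ Y_D\circ\dots\circ Y_{\ell+1}\circ\Phi_\ell\big)(y_\ell(b)).$$
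All these objects are analytic in $p$ near $\Delta$. We leave $p$ out of the notation.

### 3.2 The Response to One Token

For $i\in\mathcal H_\ell$ and $b,c\in\mathcal V$, define a score and its top coefficient,
$$s_i^{bc}(t)=z_\ell(b)A_i(t)z_\ell(c)^\top,\qquad\omega_i^{bc}=(z_\ell(b)q_{i1})(z_\ell(c)k_{i1}),$$
and put
$$\gamma_i^{bc}=\frac{z_\ell(c)B_i-o_i(z_\ell(b))}{Z_i(z_\ell(b))}\,J_\ell(b),\qquad\rho^{bc}(t)=\sum_{i\in\mathcal H}\gamma_i^{bc}\,e^{s_i^{bc}(t)}.$$
The function $\rho^{bc}$ is entire in $t$. Call an entire function *slow* if it is bounded by $\exp(Ce^{\varphi_1|\operatorname{Im}t|/2})$ for some $C$.

**Theorem 3.1.** *Let $T,\bar T$ be Transformers of any depths, widths and numbers of heads, with $F_T\simeq F_{\bar T}$. For all rational $p\in\Delta$ and all $b,c,c'\in\mathcal V$, we have $x_{D+1}(b)=\bar x_{\bar D+1}(b)$, and*
$$(\rho^{bc}-\rho^{bc'})-(\bar\rho^{bc}-\bar\rho^{bc'})\quad\text{is slow.}$$

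The proof, in Appendix B, replaces $c'$ by $c$ at distance $t$ from a final token $b$. The direct effect on $b$ is $(\rho^{bc}-\rho^{bc'})(t)/L$. Effects relayed through other positions are convolutions in $t$, and convolution halves the exponent of growth. Since $e^{s_i^{bc}}$ is not slow when $\omega_i^{bc}\ne0$, relayed effects cannot imitate such a head.

## 4. Parameter Symmetry over a Finite Vocabulary

### 4.1 The Case of One Layer

For a finite set $\mathcal V\subset\mathbb R^d$, let $F_\theta(w)$ be the last row of $\operatorname{MHA}(w;\theta)$.

**Theorem 4.1.** *Let $\mathcal V$ affinely span $\mathbb R^d$, and let $\theta,\bar\theta$ be arbitrary, with $h$ and $\bar h$ heads.*

1. *$F_\theta\simeq F_{\bar\theta}$ if and only if $\sum_{i:\,bA_i=u}B_i=\sum_{i:\,b\bar A_i=u}\bar B_i$ for every $b\in\mathcal V$ and every function $u:\mathbb R\to\mathbb R^d$.*
2. *Suppose $\mathcal V$ is not covered by $\lfloor(h+\bar h)/2\rfloor$ linear hyperplanes. Then $F_\theta\simeq F_{\bar\theta}$ if and only if*
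$$\sum_{i:\,A_i=A}B_i=\sum_{i:\,\bar A_i=A}\bar B_i\quad\text{for every function }A.\tag{2}$$
*If (2) holds, all weight matrices have rank $d_h$, and the functions $A_i$ are pairwise distinct within each parameter, then $h=\bar h$ and $\bar\theta\in G_{\rm RoPE}(d_h,h)\,\theta$.*
3. *For $h=\bar h\ge2$, the number of hyperplanes in part 2 cannot be lowered, even under those rank and distinctness assumptions.*

Any generic set of more than $\max\{d,\ (d-1)\lfloor(h+\bar h)/2\rfloor\}$ points meets the conditions on $\mathcal V$. Theorem 2.1 is therefore a consequence of part 2. The proof is in Appendix C.

### 4.2 A General Formulation for Any Depth

Put $P_\ell=N_{\ell+1}\circ\Phi_\ell$ for $\ell<D$, and $P_D=\Phi_D$. For $i\in\mathcal H_\ell$, put $Q_i(b)=z_\ell(b)W_i^Q$ and $K_i(b)=\operatorname{Re}(z_\ell(b)k_{i1})$. We call $T$ *regular* if (R1) and (R2) hold, and (R3)–(R6) hold at some $p\in\Delta$.

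- **(R1)** All attention weight matrices have rank $d_h$. In each layer the columns of the $W_i^Q$ together span $\mathbb R^d$, and so do those of the $W_i^O$.
- **(R2)** Each $\partial P_\ell$ has rank $d$ somewhere, and $P_1$ has no nonzero period.
- **(R3)** For each $\ell$, the vectors $z_\ell(a)$ affinely span $\mathbb R^d$. Every $J_\ell(b)$ has rank $d$, and every $\gamma_i^{bc}$ is nonzero.
- **(R4)** For $(\ell,b)\ne(\ell',c)$, the map $p\mapsto(y_\ell(b),y_{\ell'}(c))$ on $\Delta$ has differential of rank $2d$.
- **(R5)** For each $b$, the numbers $\omega_i^{bc}$, indexed by $(i,c)$, are nonzero and pairwise distinct. For $b\ne b'$ and $c\ne c'$, the equality $\omega_{i_1}^{bc}\omega_{i_2}^{b'c'}=\omega_{i_3}^{bc'}\omega_{i_4}^{b'c}$ holds only if $i_1=i_3$ and $i_1,i_2$ belong to one group.
- **(R6)** Let $md_h\ge d$, and let $\sigma_b:[m]\to\mathcal H$, for $b\in\mathcal V$, be injections, not all equal, such that the group of each $\sigma_b(n)$ is independent of $b$. Then the vectors $\big(Q_{\sigma_b(1)}(b),\dots,Q_{\sigma_b(m)}(b),K_{\sigma_b(1)}(b)\big)$ span a space of dimension greater than $d$.

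Condition (R6) is empty for ordinary multihead attention.

**Theorem 4.2.** *Let $T$ be regular, and let $\bar T$ be a Transformer with $F_T\simeq F_{\bar T}$.*

1. *Whatever its depth and width, $\bar T$ has at least $|\mathcal H|$ heads.*
2. *Suppose $\bar T$ has width $d$, and either is regular or has the same depth and head counts as $T$. Then $\bar D=D$ and $\bar h_\ell=h_\ell$. There are invertible affine maps $\alpha_\ell(x)=xG_\ell+v_\ell$, matrices $M_\ell\in\mathrm{GL}(d)$ and elements $g_\ell\in G_{\rm RoPE}(d_h,h_\ell)$ such that, with $\alpha_{D+1}=\mathrm{id}$,*
$$\bar\theta_\ell=g_\ell\big(M_\ell^{-1}W_i^Q,\ M_\ell^{-1}W_i^K,\ M_\ell^{-1}W_i^V,\ G_\ell^\top W_i^O\big)_{i\in\mathcal H_\ell},\tag{3}$$
$$\bar e_a=\alpha_1(e_a),\qquad\bar\Phi_\ell\circ\alpha_\ell=\alpha_{\ell+1}\circ\Phi_\ell,\qquad\bar N_\ell(\alpha_\ell(x))=N_\ell(x)M_\ell.\tag{4}$$
*For $\ell=1$, the last identity is asserted only at the embeddings.*

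Conversely, substitution shows that (3) and (4) give $F_T=F_{\bar T}$. The proof, in Appendix D, first matches the heads of the two models. It then varies $p$, which moves the hidden states through open sets, and compares the layers in order.

### 4.3 The Case of Language Models

Fix $\varepsilon>0$ and let $N(x)=x/\sqrt{\varepsilon+|x|^2/d}$. Normalization gains are absorbed into the adjacent weights. A *language model* is a Transformer with $N_\ell=N$ and
$$\Gamma_\ell(y)=y+f_\ell(N(y)),\qquad\Phi_\ell=\Gamma_\ell\ \ (\ell<D),\qquad\Phi_D(y)=\operatorname{softmax}\big(N(\Gamma_D(y))W^U\big),$$
where $f_\ell:\mathbb R^d\to\mathbb R^d$ is analytic and $W^U\in\mathbb R^{d\times|\mathcal V|}$.

An *architecture* fixes the dimensions, the groups and a parameterization $f_\ell=f(\cdot\,;\eta_\ell)$. We require $f$ to be jointly analytic on $\mathbb R^d\times\mathbb R^n$, with $f(\cdot\,;0)=0$. This includes GELU, SiLU, tanh and SwiGLU networks of any depth, with or without biases. The readout may be free or tied to the embeddings.

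**Theorem 4.3.** *Fix a causal or bidirectional architecture with $h_\ell d_h\ge d$ for all $\ell$, and $|\mathcal V|\ge2d+3$. For all parameters outside the zero set of a nonzero analytic function, the model $T$ is regular and has the following property.*

*Let $\bar T$ be any language model with the same $\varepsilon$, width, depth and head counts, with arbitrary weights and arbitrary analytic $\bar f_\ell$. Then $F_T\simeq F_{\bar T}$ if and only if there are $G\in\mathrm O(d)$, $g_\ell\in G_{\rm RoPE}(d_h,h_\ell)$ and a column vector $\beta$ such that*
$$\bar e_a=e_aG,\qquad\bar\theta_\ell=g_\ell(G^\top\theta_\ell),\qquad\bar f_\ell(zG)=f_\ell(z)G,\qquad\bar W^U=G^\top W^U+\beta\mathbf 1^\top.$$
*Here $G^\top$ multiplies every matrix of $\theta_\ell$ on the left.*

The proof is in Appendix E. The excluded set is closed and has measure zero. The size conditions hold, for example, when $d=4096$, $h_\ell d_h=d$ and $|\mathcal V|=32000$.

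**Remark 4.4.** Models related in this way also agree on soft tokens. For causal SwiGLU decoders, Theorem 4.3 thus supplies the hypothesis of equal functions in Konda (2026b), whose theorem goes on to identify individual neurons. Our result does not contain that theorem, which has simpler genericity conditions and works at a fixed context length.

## 5. Conclusion

**Conclusion.** Restricting a generic rotary language model to words over a vocabulary of at least $2d+3$ items creates no new symmetry. Its outputs determine every attention layer and every feed-forward function, at any depth and with either mask.

**Limitation and Future Work.** The argument uses words of unbounded length and gives no effective bound on the length or precision needed. It does not cover ReLU blocks, sliding windows or unrotated query coordinates. We do not know the smallest vocabulary for which Theorem 4.3 holds.

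# Appendix

## A. Organization and Notation

Appendices B–E prove Theorems 3.1, 4.1, 4.2 and 4.3, in that order. They use two lemmas, which are proved independently in Appendix F.

| Term | Meaning |
|---|---|
| Exponential sum | A finite sum $\sum c_\lambda e^{\mathrm i\lambda t}$ with $\lambda\in\sum_j\mathbb Z\varphi_j$ |
| $\mathcal A$ | Entire functions that are uniform limits of exponential sums on each horizontal strip |
| Moderate | Bounded by $\exp(Ce^{\varphi_1\lvert\operatorname{Im}t\rvert})$ for some $C$ |
| $(f*g)(t)$ | The mean over $s$ of $f(t-s)g(s)$ |
| Score | The entire extension of $\sum_j\operatorname{Re}(\omega_je^{\mathrm i\varphi_jt})$, with *top coefficient* $\omega_1$ |

The set $\mathcal A$ is an algebra closed under exponentiation. For vector-valued functions, these terms apply to each coordinate.

## B. Proof of Theorem 3.1

We find the limit of the states, then their first-order change under one replacement. Adding many replacements turns asymptotic agreement into an exact identity.

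**Step 1. Setup.** Let $L\to\infty$ along lengths for which $\epsilon_L=\max_{w\in\mathcal V^L}|F_T(w)-F_{\bar T}(w)|\to0$. Put $r=\lceil L\sqrt{\epsilon_L}+\sqrt L\rceil$. Then $r\to\infty$, $r=o(L)$ and $L\epsilon_L=o(r)$.

Fix an infinite periodic word with letter frequencies $p$. Call $w\in\mathcal V^L$ *admissible* if it agrees with that word outside its last $r+1$ positions. All error terms below are uniform over admissible words.

For layer $\ell$, set
$$\psi(x,x',t)=\Big(e^{N_\ell(x)A_i(t)N_\ell(x')^\top}\,\big(1,\ N_\ell(x')B_i\big)\Big)_{i\in\mathcal H_\ell},\qquad\chi\big((Z_i,S_i)_i\big)=\sum_i\frac{S_i}{Z_i}.$$
The attention output at position $m$ is $\chi(\Psi_m)$, where
$$\Psi_m=\frac1{|\mathcal I_m|}\sum_{n\in\mathcal I_m}\psi(x_m^\ell,x_n^\ell,m-n).$$
Each head returns a convex combination of values. By induction, all states therefore lie in a ball that does not depend on the word. The denominators are bounded away from zero. The derivatives of $\psi$, $\chi$ and $\Phi_\ell$ up to order two are bounded on the relevant convex sets, uniformly in real $t$.

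**Step 2. Limits.** We claim that, for every $\delta>0$,
$$x_m^\ell=x_\ell(w_m)+o(1)\quad\text{uniformly over }m\text{ with }|\mathcal I_m|\ge\delta L.\tag{5}$$
This is exact for $\ell=1$. Assume it for $\ell$, and fix $\delta'>0$. The positions $n\in\mathcal I_m$ with $|\mathcal I_n|<\delta'L$ form a fraction at most $\delta'/\delta$ of $\mathcal I_m$. The last $r+1$ positions of the word form a fraction $o(1)$.

At the other positions, replace the states by their limits. Apply Lemma F.1(2) on each residue class modulo the period. Letting $L\to\infty$ and then $\delta'\to0$ gives
$$\Psi_m=\Psi(w_m)+o(1),\qquad\Psi(a):=\sum_{a'}p_{a'}\,\mathcal M\psi(x_\ell(a),x_\ell(a'),\cdot).$$
Since $\chi(\Psi(a))=\sum_io_i(z_\ell(a))$, this proves (5) for $\ell+1$. The same argument computes the average of $\partial_1\psi$, the derivative in the first argument. Applying (5) at the last position of both models gives $x_{D+1}(b)=\bar x_{\bar D+1}(b)$.

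**Step 3. One replacement.** Let $w,w'$ be admissible words that agree except at a position $n_*\in[L-r,L-1]$, where they carry $c$ and $c'$. Put $\delta_m^\ell=L(x_m^\ell-x_m'^\ell)$. In the causal case this vanishes for $m<n_*$. We claim that there are moderate functions $\xi_\ell^a\in\mathcal A$, depending on $T,p,c,c'$ but not on the words, such that
$$\delta_m^\ell=\xi_\ell^{w_m}(m-n_*)+o(1)\quad\text{uniformly over }m\ne n_*\text{ with }n_*\in\mathcal I_m.\tag{6}$$

Take $\xi_1^a=0$ and assume (6) for $\ell$. Then $\delta_n^\ell$ is bounded for $n\ne n_*$. With $t=m-n_*$, Taylor's formula gives
$$\begin{aligned}L(\Psi_m-\Psi'_m)={}&\frac L{|\mathcal I_m|}\big[\psi(x^\ell_m,x^\ell_{n_*},t)-\psi(x_m'^\ell,x_{n_*}'^\ell,t)\big]\\&+\frac1{|\mathcal I_m|}\sum_{n\in\mathcal I_m\setminus\{n_*\}}\big(\delta_m^\ell\,\partial_1\psi+\delta_n^\ell\,\partial_2\psi\big)(x_m'^\ell,x_n'^\ell,m-n)+O(1/L).\end{aligned}$$
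Here $L/|\mathcal I_m|\to1$. Step 2 evaluates the bracket and the average of $\partial_1\psi$.

In the causal case, at most $r$ of the terms containing $\partial_2\psi$ are nonzero. They contribute $o(1)$, and we put $C_\ell^a=0$. In the bidirectional case, (5), (6) and Lemma F.1(2) show that they contribute $C_\ell^{w_m}(t)+o(1)$, where
$$C_\ell^a=\sum_{a'}p_{a'}\ \xi_\ell^{a'}*\partial_2\psi(x_\ell(a),x_\ell(a'),\cdot).$$
Both factors are moderate elements of $\mathcal A$, so $C_\ell^a$ is slow by Lemma F.1(3). Linearizing $\chi$ and $\Phi_\ell$ now proves (6) for $\ell+1$, with
$$\xi_{\ell+1}^a=\Big\{\xi_\ell^a\,\partial Y_\ell(x_\ell(a))+\big[\psi(x_\ell(a),x_\ell(c),\cdot)-\psi(x_\ell(a),x_\ell(c'),\cdot)+C_\ell^a\big]\,\partial\chi(\Psi(a))\Big\}\,\partial\Phi_\ell(y_\ell(a)).$$

By the quotient rule,
$$\psi(x_\ell(b),x_\ell(c),t)\,\partial\chi(\Psi(b))\,J_\ell(b)=\sum_{i\in\mathcal H_\ell}\gamma_i^{bc}e^{s_i^{bc}(t)}.$$
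Unrolling the recursion therefore yields
$$\xi_{D+1}^b=\rho^{bc}-\rho^{bc'}+\text{a slow function}.\tag{7}$$

**Step 4. Many replacements.** Let $\zeta$ be a coordinate of $\xi_{D+1}^b-\bar\xi_{\bar D+1}^b$. It is real and bounded on $\mathbb R$. Start with the admissible word ending in $r$ copies of $c'$ followed by $b$. Given $S\subset[r]$, change the positions $L-t$, for $t\in S$, to $c$ one at a time. Every intermediate word is admissible. Summing (6) at $m=L$ for both models gives
$$\Big|\sum_{t\in S}\zeta(t)\Big|\le2L\epsilon_L+o(r)=o(r),$$
uniformly in $S$. Choose $S$ to be the set where $\zeta$ is positive, and then the set where it is negative. This gives $r^{-1}\sum_{t\le r}|\zeta(t)|\to0$. By Lemma F.1(2), $\mathcal M\zeta^2=0$, so $\zeta=0$ by Lemma F.1(1). The theorem now follows from (7). ∎

## C. Proof of Theorem 4.1

**Step 1. A rational identity.** Heads with equal $bA_i$ have equal attention weights when the last token is $b$. This proves sufficiency in part 1.

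For necessity, fix $b$. Combine the heads of $\theta$ and $\bar\theta$, replace $\bar B_i$ by $-\bar B_i$, and merge heads with equal $bA_i$. This gives distinct functions $u_1,\dots,u_m$ with matrices $C_1,\dots,C_m$. We must show that every $C_n$ is zero.

Let $\mathcal X$ be the affine space of tuples $f=(f_a)_{a\in\mathcal V}$ of elements of $\mathcal A$ that are real on $\mathbb R$ and sum to $1$. Define
$$Z_n(f)=\sum_a\mathcal M\big[f_ae^{u_na^\top}\big],\qquad S_n(f)=\sum_a\mathcal M\big[f_ae^{u_na^\top}\big]\,aC_n.$$
If every $f_a\ge0$, draw independent tokens $a_t$ with $\Pr(a_t=a)=f_a(t)$, and consider the words $(a_{L-1},\dots,a_1,b)$. By the strong law of large numbers and Lemma F.1(2), $F_\theta-F_{\bar\theta}$ converges on them almost surely to $\sum_nS_n(f)/Z_n(f)$. This limit must vanish, so
$$\sum_nS_n\prod_{n'\ne n}Z_{n'}=0.\tag{8}$$
Every line in $\mathcal X$ through the uniform tuple contains an interval of nonnegative tuples. Hence (8) holds on all of $\mathcal X$. We regard it as a polynomial identity on the finite-dimensional affine image of $\mathcal X$ under $(Z_n,S_n)_n$.

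**Step 2. The denominators are coprime.** Suppose $u_n\ne0$. For each $a$, affine spanning gives an $a'$ with $u_na^\top\ne u_na'^\top$. Adding $g$ to $f_a$ and subtracting it from $f_{a'}$ changes $Z_n$ by $\mathcal M[g(e^{u_na^\top}-e^{u_na'^\top})]$. By Lemma F.1(1), $Z_n$ is nonconstant.

Suppose $Z_{n'}=\lambda Z_n$. Then $\lambda>0$, and the same variation gives
$$e^{u_{n'}a^\top}-e^{u_{n'}a'^\top}=\lambda\big(e^{u_na^\top}-e^{u_na'^\top}\big).$$
By Lemma F.2, the terms with positive coefficients have equal exponents. Thus $u_{n'}a^\top=u_na^\top$ for all $a$, and $n'=n$.

So $Z_n$ is a prime polynomial that divides no other $Z_{n'}$. By (8) it divides each coordinate of $S_n$, and $S_n/Z_n$ is constant. At the tuple with $f_a=1$ and all other entries zero, this quotient is $aC_n$. Affine spanning gives $C_n=0$. At most one index has $u_n=0$. For that index, (8) now gives $S_n=0$, and so $C_n=0$. This proves part 1.

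**Step 3. Part 2.** Equation (2) clearly implies agreement. Conversely, merge the signed heads according to $A_i$. This gives distinct functions $A_1,\dots,A_m$ with matrices $C_n$, where $m\le h+\bar h$.

Suppose a fixed entry $c_n$ of $C_n$ is nonzero for some $n$. After a change of sign and relabeling, $c_1>0$ and at most $\lfloor m/2\rfloor$ of the $c_n$ are negative. By part 1, every $b\in\mathcal V$ satisfies $b(A_n-A_1)=0$ for some $n$ with $c_n<0$. Each such equation defines a proper subspace, contrary to the assumption on $\mathcal V$. This proves (2).

Under the rank and distinctness assumptions, all $B_i$ and $\bar B_i$ are nonzero. So (2) pairs the heads bijectively, with $A_i=\bar A_i$ and $B_i=\bar B_i$. By (1), $q_{ij}k_{ij}^\top=\bar q_{ij}\bar k_{ij}^\top\ne0$. Full-rank factorizations are unique up to an invertible middle factor, which supplies the element of $G_{\rm RoPE}$.

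**Step 4. Sharpness.** We use a classical example from the theory of projections of point sets (see Rényi, 1952). Let $\nu_1,\dots,\nu_{2h}$ be the consecutive vertices of a small regular polygon centered at $0$ in a plane of $\mathbb R^d$. Fix $W$ of rank $d_h$. Give head $i$ the matrices $W^K=W^V=W^O=W$, and obtain $W_i^Q$ by adding $\nu_i$ to the first column of $W$. Let $\theta$ contain the even heads and $\bar\theta$ the odd heads. All $2h$ functions $A_i$ are distinct, so (2) fails.

The polygon has $h$ symmetry axes that avoid its vertices. Reflection in each exchanges even and odd vertices. If the projection of $b$ to the plane lies on such an axis, the condition of part 1 therefore holds at $b$. These vectors $b$ form $h$ distinct hyperplanes. Choosing sufficiently many generic points on each gives an affinely spanning vocabulary that no $h-1$ hyperplanes cover. ∎

## D. Proof of Theorem 4.2

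Steps 1 and 2 match the heads. Step 3 isolates the linear algebra needed in each layer. Steps 4–6 pass through the layers in order.

Let $\Delta^*$ be the set of interior points of $\Delta$ at which (R3)–(R6) hold for $T$, and also for $\bar T$ when it is assumed regular. By analyticity, $\Delta^*$ is open and dense. Note that $|\mathcal V|\ge d+1\ge3$ by (R3).

**Step 1. Matching scores.** Fix a rational $p\in\Delta^*$ and put $\Sigma_{bc}=\{s_i^{bc}:i\in\mathcal H\}$. For fixed $b$, (R5) shows that these sets are disjoint and have $|\mathcal H|$ elements each. Their members have nonzero top coefficients, and $\gamma_i^{bc}\ne0$. Theorem 3.1 and Lemma F.2 give
$$\Sigma_{bc}\cup\Sigma_{bc'}\subset\bar\Sigma_{bc}\cup\bar\Sigma_{bc'}\qquad(c\ne c').$$
Counting proves part 1.

In part 2 we have $|\bar{\mathcal H}|=|\mathcal H|$, by assumption or by symmetry. The inclusion is then an equality, and its right side is a disjoint union of two sets of size $|\mathcal H|$. Intersecting the equalities for two choices of $c'$ gives $\Sigma_{bc}=\bar\Sigma_{bc}$. Applying Lemma F.2 again, we obtain bijections $\sigma_{bc}:\bar{\mathcal H}\to\mathcal H$ with
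$$\bar s_n^{bc}=s_{\sigma_{bc}(n)}^{bc},\qquad\bar\gamma_n^{bc}=\gamma_{\sigma_{bc}(n)}^{bc}.$$

**Step 2. The matching is constant.** Each matrix $(\bar\omega_n^{bc})_{b,c}$ has rank one. Its vanishing $2\times2$ minors and (R5) show that $\sigma_{bc}=\sigma_b$ is independent of $c$, and that the group of $\sigma_b(n)$ is independent of $b$.

Fix a layer of $\bar T$, with heads $1,\dots,m$ and attention inputs $\bar z(b)$. Under either hypothesis of part 2, $md_h\ge d$. Let $\mathcal E\subset\mathbb R^{\mathcal V}$ be spanned by the $d$ coordinates of $b\mapsto\bar z(b)$. Comparing frequencies in (1) gives
$$(\bar z(b)\bar q_{nj})(\bar z(c)\bar k_{nj})=(z_\ell(b)q_{\sigma_b(n)j})(z_\ell(c)k_{\sigma_b(n)j}),$$
where $\ell$ is the layer of $\sigma_b(n)$. Neither $\ell$ nor the last factor depends on $b$.

The last factor is nonzero for some $c$, by (R1) and (R3). Hence the coordinates of $b\mapsto Q_{\sigma_b(n)}(b)$ lie in $\mathcal E$. For $j=1$ the query factor is nonzero by (R5), so $b\mapsto K_{\sigma_b(1)}(b)$ also lies in $\mathcal E$. Since $\dim\mathcal E\le d$, condition (R6) forces $\sigma_b$ to be independent of $b$ on this layer.

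There are finitely many bijections, so one of them works on a set of rational points whose closure has interior. Use it to identify $\bar{\mathcal H}$ with $\mathcal H$. By analyticity,
$$\bar s_i^{bc}=s_i^{bc},\qquad\bar\gamma_i^{bc}=\gamma_i^{bc}\qquad\text{for all }i,b,c\text{ and all }p\in\Delta.\tag{9}$$

**Step 3. Two observations.** Suppose $\bar{\mathcal H}_\ell=\mathcal H_\ell$.

*(a) Queries and keys.* Let $P,\bar P$ be maps from one set to $\mathbb R^d$, with the image of $P$ spanning. Suppose that for all $i\in\mathcal H_\ell$ and all $j$ there is $u_{ij}\in\mathbb C^\times$ with
$$\bar P\bar q_{ij}=u_{ij}Pq_{ij},\qquad\bar P\bar k_{ij}=u_{ij}^{-1}Pk_{ij}.\tag{10}$$
The real and imaginary parts of the $q_{ij}$ span $\mathbb R^d$, so $P=\bar PM'$ for a constant real matrix $M'$. It is invertible because the image of $P$ spans. With $M_\ell=M'^{-1}$, we get $\bar P=PM_\ell$, $M_\ell\bar q_{ij}=u_{ij}q_{ij}$ and $M_\ell\bar k_{ij}=u_{ij}^{-1}k_{ij}$.

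*(b) Values.* Suppose in addition that $\bar z_\ell(a)=z_\ell(a)M_\ell$ for all $a$ and $p$. The scores determine $Z_i(z_\ell(b))$, and
$$Z_i(z_\ell(b))\,(\gamma_i^{bc}-\gamma_i^{bc'})=(z_\ell(c)-z_\ell(c'))B_iJ_\ell(b).$$
By (9) and (R3), $B_iJ_\ell(b)=M_\ell\bar B_i\bar J_\ell(b)$ on $\Delta^*$. By (R1), there are matrices $C_i$ with $\sum_{i\in\mathcal H_\ell}C_iB_i=I$. The matrix $G_\ell=\sum_iC_iM_\ell\bar B_i$ depends on neither $b$ nor $p$, and
$$J_\ell(b)=G_\ell\bar J_\ell(b).\tag{11}$$
As $J_\ell(b)$ has rank $d$ on $\Delta^*$, so do $G_\ell$ and $\bar J_\ell(b)$. Cancelling $\bar J_\ell(b)$ gives $M_\ell\bar B_i=B_iG_\ell$. Together with (a) and uniqueness of full-rank factorization, this proves (3). It also gives
$$\bar o_i(zM_\ell)=o_i(z)G_\ell\qquad\text{for all }z\text{ and }p.\tag{12}$$

**Step 4. The first layer.** Let $i\in\mathcal H_{\ell+1}$ with $\ell\ge1$. Then $\omega_i^{bb}$ is the value at $y_\ell(b)$ of the analytic function
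$$y\mapsto(P_\ell(y)q_{i1})(P_\ell(y)k_{i1}).$$
By (R2), the image of $P_\ell$ has interior, so this function is constant on no open set. Condition (R4) then gives:

$(*)$ As a function of $p$, $\omega_i^{bb}$ is not constant, and it is not a function of $y_{\ell'}(b)$ for any $\ell'<\ell$.

The scores of $\bar{\mathcal H}_1$ do not depend on $p$, so $\bar{\mathcal H}_1\subset\mathcal H_1$. Equality follows by counting or by symmetry.

Equations (1) and (9) now equate nonzero rank-one matrices indexed by $(b,c)$. This gives (10) for the maps $z_1,\bar z_1$ on $\mathcal V$. Step 3 applies, and (12) shows that
$$\bar y_\ell(a)=y_\ell(a)G_\ell+v_{\ell,a}\tag{13}$$
holds for $\ell=1$. Here $v_{1,a}=\bar e_a-e_aG_1$ does not depend on $p$.

**Step 5. The next layer.** Suppose that layers $1,\dots,\ell$ have been matched, that (11) and (13) hold for $\ell$, and that $\ell<D$. Some heads remain, so $\bar D>\ell$. Put
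$$\bar P_a(y)=\bar N_{\ell+1}\big(\bar\Phi_\ell(yG_\ell+v_{\ell,a})\big).$$
Then $\bar z_{\ell+1}(a)=\bar P_a(y_\ell(a))$, so $(*)$ gives $\bar{\mathcal H}_{\ell+1}\subset\mathcal H_{\ell+1}$. Equality again follows by counting or by symmetry.

For $b\ne c$, the pair $(y_\ell(b),y_\ell(c))$ covers an open set by (R4). From (1), (9) and analyticity,
$$(\bar P_b(y)\bar q_{ij})(\bar P_c(y')\bar k_{ij})=(P_\ell(y)q_{ij})(P_\ell(y')k_{ij})\qquad\text{for all }y,y'.$$
The right side is not identically zero. Hence $\bar P_b\bar q_{ij}=u_bP_\ell q_{ij}$ and $\bar P_c\bar k_{ij}=u'_cP_\ell k_{ij}$, with $u_bu'_c=1$ whenever $b\ne c$. There are at least three tokens, so $u_b$ is independent of $b$.

Thus (10) holds on $\mathcal V\times\mathbb R^d$. Step 3 gives $\bar P_a=P_\ell M_{\ell+1}$ for every $a$, along with (3), (11) and (12) for layer $\ell+1$.

If $\ell=1$, the identity $\bar P_a=\bar P_b$ makes $(v_{1,a}-v_{1,b})G_1^{-1}$ a period of $P_1$. By (R2), $v_{1,a}=v_1$ is independent of $a$. For $\ell>1$, this independence comes from the preceding induction step. In both cases $\alpha_\ell$ is now defined.

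By (12), the attention terms cancel in the identity
$$\bar Y_{\ell+1}\circ\bar\Phi_\ell\circ\alpha_\ell-(Y_{\ell+1}\circ\Phi_\ell)G_{\ell+1}=\bar\Phi_\ell\circ\alpha_\ell-\Phi_\ell G_{\ell+1}=:\Omega.$$
In particular, $\Omega$ does not depend on $p$. The chain rule and (11), for layers $\ell+1$ and $\ell$, give
$$\partial\Omega(y_\ell(b))\,\bar J_{\ell+1}(b)=G_\ell\bar J_\ell(b)-J_\ell(b)=0.$$
On $\Delta^*$, the matrix $\bar J_{\ell+1}(b)$ has rank $d$ and $y_\ell(b)$ covers an open set. So the analytic map $\Omega$ is a constant $v_{\ell+1}$.

This defines $\alpha_{\ell+1}$ and proves $\bar\Phi_\ell\circ\alpha_\ell=\alpha_{\ell+1}\circ\Phi_\ell$. With (12), it gives (13) for $\ell+1$, where $v_{\ell+1,a}=v_{\ell+1}$. The identity for $\bar N_{\ell+1}$ in (4) holds on the image of $\Phi_\ell$, because $\bar P_a=P_\ell M_{\ell+1}$. That image has interior by (R2), so the identity holds everywhere.

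**Step 6. The output.** After $D$ layers no heads remain, so $\bar D=D$. By Theorem 3.1, continuity in $p$ and (13),
$$\Phi_D(y)=\bar\Phi_D(yG_D+v_{D,b})$$
at every $y=y_D(b)$. These points cover an open set, so the identity holds for all $y$. If $D=1$, the absence of periods of $P_1=\Phi_1$ shows here that $v_{1,b}$ is independent of $b$. This completes (4). ∎

## E. Proof of Theorem 4.3

Sufficiency follows by substitution, since $N(xG)=N(x)G$ for orthogonal $G$. For necessity, we first prove that regularity is generic. We then show that the affine maps of Theorem 4.2 reduce to one orthogonal matrix.

Let $X$ be the matrix with rows $e_a$. We impose two further conditions.

- **(E1)** The rows of $W^U$, together with $\mathbf 1^\top$, are linearly independent.
- **(E2)** The linear system $\Lambda X=[X,\mathbf 1]C$, in a diagonal matrix $\Lambda$ and a matrix $C$, has a one-dimensional solution space.

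Under (E2), every solution has scalar $\Lambda$, and $[X,\mathbf 1]$ has rank $d+1$. For a tied readout $W^U=X^\top$, (E2) implies (E1).

**Step 1. Reduction to examples.** The map $N$ is a diffeomorphism onto the open ball of radius $\sqrt d$, so each $\Gamma_\ell-\mathrm{id}$ is bounded. Hence $N(\Gamma_1(\pm nv))\to\pm\sqrt d\,v/|v|$ for $v\ne0$, and $N\circ\Gamma_1$ has no nonzero period. Under (E1), the map $z\mapsto\operatorname{softmax}(zW^U)$ is an injective immersion. So $P_1$ has no nonzero period, even if $D=1$.

The remaining conditions form a finite list of requirements. Each says that some analytic function of the parameters and $p$ is nonzero; in (R2) we test the rank at $0$. It suffices to give one example for each requirement separately. Indeed, fix each function at the $p$ of its example and multiply the resulting functions of the parameters. Off the zero set of this product, each requirement holds on a dense open subset of $\Delta$, so all hold together somewhere.

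Call a parameter *basic* if every $W_i^O$ and $\eta_\ell$ is zero. Then $z_\ell(a)=z_a:=N(e_a)$ in every layer, and the $z_a$ are arbitrary points of the ball.

**Step 2. Rank conditions.** Conditions (R1) and (E1) can be met because of the dimension assumptions. A basic parameter with (E1) and affinely spanning $z_a$ meets the rank and spanning requirements in (R2) and (R3).

Given the rank of $J_\ell(b)$, the requirement $\gamma_i^{bc}\ne0$ reduces to $z_\ell(c)B_i\ne o_i(z_\ell(b))$. Make only $W_i^O$ nonzero, and concentrate $p$ on a token $a\ne c$. The difference is then $(z_c-z_a)B_i$, which can be made nonzero.

The system in (E2) always has the scalar solutions, so (E2) is a condition of maximal rank. Take $X_{aj}=\tau_a^{j+1}$ with distinct nonzero $\tau_a$. A solution gives polynomials $\pi_j\in\operatorname{span}\{1,\tau^2,\dots,\tau^{d+1}\}$ with $\Lambda_{aa}\tau_a^{j+1}=\pi_j(\tau_a)$. The identity $\pi_{j+1}=\tau\pi_j$ holds at $d+3$ or more points, hence identically. Thus $\deg\pi_1\le2$. Since $\pi_2$ has no linear term, $\pi_1$ is a multiple of $\tau^2$. This proves (E2) for this $X$.

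**Step 3. Conditions (R5) and (R6).** Take basic parameters with pairwise nonproportional $z_a$. Regard the $q_{i1}$, one per head, and the $k_{i1}$, one per group, as independent complex variables. Both sides of each equality in (R5) are products of the linear forms $z_aq_{i1}$ and $z_ak_{i1}$. By unique factorization, none of the forbidden equalities holds identically.

For (R6), the vector attached to $a$ at a basic parameter is $z_a[U_a,\nu]$. Here $U_a$ concatenates the matrices $W^Q_{\sigma_a(n)}$, and $\nu$ is a key column independent of $a$. Pick $b,b'$ with $\sigma_b\ne\sigma_{b'}$. Choose the query matrices so that every $U_a$ has rank $d$ and $U_b\ne U_{b'}$. The equation $CU_b=U_{b'}$ has at most one solution, and it is not $I$. If there is one, choose $\nu$ with $C\nu\ne\nu$.

The row spaces $\mathcal L_a$ of $[U_a,\nu]$ now have dimension $d$, and $\mathcal L_b\ne\mathcal L_{b'}$. Choose a vector in $\mathcal L_{b'}\setminus\mathcal L_b$. Extend it to $d$ independent vectors, using one vector from each of the spaces of $d-1$ further tokens. Their span is not $\mathcal L_b$, so $\mathcal L_b$ supplies one more independent vector. After scaling, all these choices come from points $z_a$ of the ball.

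**Step 4. Condition (R4).** Assume $\ell\le\ell'$. Set all $\eta$ to zero, and choose the value and output matrices as in (R1). Let every $W_i^K$ be the matrix unit $E_{11}$, and let $W_i^Q=\lambda_iE_{11}$ with distinct $\lambda_i>0$. Writing $z^{(1)}$ for the first coordinate,
$$\kappa_i(z,z')=I_0(\lambda_iz^{(1)}z'^{(1)}),\qquad I_0(s)=\sum_{n\ge0}\frac{(s/2)^{2n}}{n!^2}.$$
Choose $z_b,z_c$ so that the numbers $\lambda_iz_{a'}^{(1)}$, indexed by $i\in\mathcal H$ and $a'\in\{b,c\}$, are positive and distinct. Choose $a\notin\{b,c\}$, set $e_a=0$, and concentrate $p$ on $a$. At this $p$, every attention output vanishes.

Now move mass from $a$ to another token with normalized embedding $z$. For $i\in\mathcal H_n$, the derivative of $o_i(z_n(b))$ is $\dot z_n(a)B_i+\kappa_i(z_b,z)zB_i$. The same formula holds with $a$ in place of $b$. Since $\kappa_i(0,z)=1$, induction shows that $\dot z_n(a)$ is linear in $z$. Thus, for a matrix $C_\ell$ depending only on the attention weights,
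$$\dot y_\ell(b)=zC_\ell+\sum_{i\in\mathcal H_1\cup\dots\cup\mathcal H_\ell}I_0\big(\lambda_iz_b^{(1)}z^{(1)}\big)\,zB_i,$$
and likewise for $\dot y_{\ell'}(c)$.

Suppose that $\dot y_\ell(b)\beta+\dot y_{\ell'}(c)\beta'=0$ for all $z$, with column vectors $\beta,\beta'$. Restrict to a line $s\mapsto sz$ with $z^{(1)}>0$, and divide by $s$. The functions $I_0(\mu s)$ for distinct $\mu\ge0$ are linearly independent, by a Vandermonde determinant in $\mu^2$.

For $i\in\mathcal H_{\ell'}$, the term belonging to $(i,c)$ occurs only once, because $(\ell,b)\ne(\ell',c)$. Hence $B_i\beta'=0$ for these $i$, and $\beta'=0$. The same argument then gives $\beta=0$.

The vectors $(\dot y_\ell(b),\dot y_{\ell'}(c))$ therefore span $\mathbb R^{2d}$ as $z$ varies. Choose $2d$ values of $z$ that give a basis, and assign them to $2d$ tokens other than $a,b,c$. This is possible because $|\mathcal V|\ge2d+3$. Genericity is proved.

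**Step 5. One orthogonal matrix.** Apply Theorem 4.2. Since $\Gamma_\ell-\mathrm{id}$ and $\bar\Gamma_\ell-\mathrm{id}$ are bounded, (4) forces $G_1=\dots=G_D=:G$.

For $\ell\ge2$, evaluating $N(xG+v_\ell)=N(x)M_\ell$ at $0$ gives $v_\ell=0$. For $\ell=1$, the same identity at the embeddings reads $XG+\mathbf 1v_1=\Lambda XM_1$ with $\Lambda$ diagonal. By (E2), $\Lambda$ is scalar, and then $v_1=0$.

Subtract from each row of $W^U$ and $\bar W^U$ its mean, and call the results $W$ and $\bar W$. By (E1), $W$ has a right inverse $W^+$. Equality of the final maps gives
$$N(\bar\Gamma_D(yG))\bar W=N(\Gamma_D(y))W.\tag{14}$$
Letting $y$ tend to infinity along a ray yields $yG\bar W/|yG|=yW/|y|$. So every nonzero $y$ is an eigenvector of $G\bar WW^+$, with eigenvalue $|yG|/|y|$. This ratio is therefore a constant $\mu$. Hence $G=\mu O$ with $O$ orthogonal, and $\bar W=O^\top W$.

Since $N$ is injective, (14) becomes $\bar\Gamma_D(yG)=\Gamma_D(y)O$. Boundedness gives $\mu=1$. Now $N(xG)=N(x)G$, so $M_\ell=G$ by (R3) and (4). Finally, $\bar f_\ell(zG)=f_\ell(z)G$ holds on the open ball, and hence everywhere. These are the asserted relations. ∎

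## F. Key Lemmas

### F.1 Averages over Rotary Phases

**Lemma F.1.** *Let $f,g\in\mathcal A$.*

1. *The mean $\mathcal Mf$ exists and is unchanged by complex translations of $f$. If $f$ is real on $\mathbb R$ and $\mathcal Mf^2=0$, then $f=0$.*
2. *For each positive integer $n_0$, as $n\to\infty$, uniformly in real $t,t'$,*
$$\frac1n\sum_{j=1}^nf(t-jn_0)\,g(t'+jn_0)\longrightarrow(f*g)(t+t').$$
3. *We have $f*g\in\mathcal A$. If $f$ and $g$ are moderate, then $f*g$ is slow.*

*Proof.* The mean of an exponential sum is its constant coefficient. Existence and translation invariance of the mean, and the inclusion $f*g\in\mathcal A$, follow by uniform approximation on strips. A nonnegative almost periodic function of mean zero vanishes (Bohr, 1947), which completes part 1.

For part 2, it suffices to take $f=e^{\mathrm i\lambda t}$ and $g=e^{\mathrm i\mu t}$. If $\lambda=\mu$, the two sides are equal. Otherwise (F) gives $e^{\mathrm i(\mu-\lambda)n_0}\ne1$. The geometric sum is then bounded, and both the limit and $f*g$ are zero.

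For part 3, translation invariance gives
$$(f*g)(t)=\mathcal M_s\big[f(t/2-s)\,g(t/2+s)\big].$$
For real $s$, both arguments have imaginary part $\operatorname{Im}t/2$. This is the required bound. ∎

### F.2 Independence of Exponentials of Scores

The next lemma is a variant of Borel's theorem on exponentials of entire functions (Borel, 1897). Elimination by differentiation is classical, and Tran et al. (2026) use it for polynomial exponents.

**Lemma F.2.** *Let $s_1,\dots,s_m$ be distinct scores, let $E_1,\dots,E_m$ be exponential sums, and put $f=\sum_nE_ne^{s_n}$. Suppose that either $f=0$, or $f$ is slow and $s_1$ has nonzero top coefficient. Then $E_1=0$.*

*Proof.* We use induction on $m$.

*Base case.* The case $f=0$ is clear. Otherwise, let $\omega\ne0$ be the top coefficient of $s_1$, and choose a real $t_0$ with $\omega e^{\mathrm i\varphi_1t_0}>0$. As $y\to+\infty$,
$$\operatorname{Re}s_1(t_0-\mathrm iy)\sim\tfrac12|\omega|e^{\varphi_1y}.$$
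If $E_1\ne0$ has largest frequency $\lambda$, then $|E_1(t_0-\mathrm iy)|\sim Ce^{\lambda y}$ with $C>0$. So $E_1e^{s_1}$ is not slow.

*Inductive step.* We may assume $E_m\ne0$. The function $E_mf'-(E_m'+s_m'E_m)f$ has the same form as $f$, without the $m$-th term. It is zero if $f$ is zero. By Cauchy's estimate, it is slow if $f$ is slow. The induction hypothesis gives
$$E_mE_1'-E_m'E_1=(s_m-s_1)'E_1E_m.$$
Suppose $E_1\ne0$. The function $(s_m-s_1)'$ is nonzero, real on $\mathbb R$ and of mean zero, so its largest frequency is positive. The largest frequency on the right therefore exceeds the sum of those of $E_1$ and $E_m$. No frequency on the left does, which is a contradiction. ∎
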